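# The Dimension-Free Second-Order Complexity of Strongly Monotone Mixed Variational Inequalities in an Unknown Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed variational inequalities whose operator is strongly monotone and has a Lipschitz Jacobian in an inner-product metric that is unknown to the method. Let $h$ be the Kantorovich number of the starting point, defined by the regularized gap in that metric. We give an affine-invariant variable-metric Newton method that reaches the region of quadratic convergence after $O(h^{7/10})$ evaluations of the operator and its Jacobian. For gradient operators the count is $O(h^{1/2})$. The method is given the scalar problem constants and solves its subproblems exactly. Among bounds independent of the dimension, both counts are optimal up to absolute constants, even for randomized methods. With a known metric the exponents are $2/5$ and $2/7$. We also determine the complexity when the eigenvalues of the metric are known to lie in $[1/\mu,\mu]$. The hard problems are posed on a polytope, whose dimension is exponential in a power of $h$ in the non-gradient case. For gradient operators and deterministic methods, the lower bound also holds without constraints, in dimension proportional to the number of evaluations.

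**Keywords:** mixed variational inequality; gap function; variable metric; Newton's method; affine invariance; oracle complexity.

**AMS Subject Classification:** 47J20; 65K15; 90C33; 90C60; 49M15.

## 1. Introduction

Take a nonempty closed convex set $K\subseteq\mathbb R^n$, an operator $F\colon K\to\mathbb R^n$, and a proper lower semicontinuous convex function $\varphi$ with domain in $K$. The *mixed variational inequality* asks for $x^*\in K$ such that
$$\langle F(x^*),y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0\qquad\forall\,y\in K. \tag{MVI}$$
When $\varphi=0$ on $K$, this is a variational inequality. When $F=\nabla f$, it is the optimality condition for minimizing $f+\varphi$. An equilibrium problem with $G(x,x)=0$ and $G(x,\cdot)$ convex and differentiable is the case $F(x)=\nabla_2G(x,x)$.

No norm appears in these problems. Their monotonicity and smoothness constants do depend on a norm, and a poor choice can make an easy problem look arbitrarily hard. Variable-metric methods try to repair this choice as they run.

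Alshahrani [1] proposed such a method for variational inequalities, mixed variational inequalities, and equilibrium problems. It combines a scaled projection with a non-monotone line search on Fukushima's regularized gap [2]. In its main setting, $F$ is strongly monotone, Lipschitz, and of class $C^{1,1}$, and the line search uses the Jacobian. The scaling matrices have eigenvalues in $[1/\mu,\mu]$. In the experiments a good metric saves almost a factor of ten, but the proved contraction factor only worsens as $\mu$ grows. This raises a basic question: *if a good metric exists, how much of its benefit can a method secure from values of $F$ and $\nabla F$?*

We answer this question for strongly monotone operators with Lipschitz Jacobian. Suppose these properties hold with constants $m$ and $H$ in an unknown norm $\|\cdot\|_W$. The difficulty of a starting point $x^0$ is measured by a number $h$ built from the scaled gap of [1]. For an equation it is the classical quantity $H\|F(x^0)\|_{W^{-1}}/m^2$. The table gives the number of evaluations needed to reach quadratic convergence, uniformly in the dimension.

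| Operator | Known metric | Unknown metric: Newton continuation for equations | Unknown metric: this paper |
|---|---|---|---|
| general | $\Theta(h^{2/5})$ | $O(h)$ | $\Theta(h^{7/10})$ |
| gradient | $\Theta(h^{2/7})$ | $O(h)$ | $\Theta(h^{1/2})$ |

Three bodies of earlier work are relevant.

The first concerns globalized Newton methods. The Josephy–Newton step [3] needs no metric, and Taji, Fukushima and Ibaraki [4] globalized it with the regularized gap. Following the path $F(x)=(1-t)F(x^0)$ in equal increments takes $O(h)$ Newton steps; see [5] for affine-invariant damping and continuation. Self-concordance [6] also gives metric-free bounds for minimization. Dvurechensky and Nesterov [7] obtained a path-following bound that is of order $h$, up to logarithms, on our class. They pointed out that methods using the norm are much faster. We know of no earlier dimension-free bound with an exponent below one for a method that does not know the metric.

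The second concerns a known metric. For minimization, cubic regularization has exponent $1/2$ [8]. Acceleration gives $2/7$ [9–11], which is optimal [12]. For monotone operators, the Newton proximal extragradient method has exponent $2/3$ [13]. The optimal exponent $2/5$ was found in 2026 [14–16], and its strongly monotone form is reported in [17]. These methods use the norm in their steps. We use the optimal ones as subroutines.

The third concerns learning a metric. Jambulapati et al. [18] compute near-optimal diagonal scalings of a matrix. Kunstner et al. [19] compete with the best diagonal preconditioner for gradient descent, losing a dimension-dependent factor. These results concern linear systems or first-order methods. Here the whole Jacobian is available, and the difficulty comes entirely from nonlinearity.

Under Assumption 2.1, and counting evaluations only, we prove the following.

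1. **An error bound in the Jacobian metric** (Section 3). With $m=H=1$, the distance from $x^0$ to $x^*$ in the metric given by the symmetric part of $\nabla F(x^0)$ is $O(h^{5/4})$. This holds however large or ill-conditioned that matrix is.
2. **A variable-metric Newton method** with the counts $O(h^{7/10})$ and $O(h^{1/2})$ (Theorem 5.3). It needs no Lipschitz bound on $F$ itself.
3. **Matching lower bounds** for randomized methods (Theorem 6.1). If the eigenvalues of $W$ lie in $[1/\mu,\mu]$, the dimension-free complexity for large $h$ is of exact order
$$\big(h\min\{\mu^3,h^{3/4}\}\big)^{2/5},$$
with $2/7$ in place of $2/5$ for gradients. The non-gradient examples use a constraint and exponentially many variables.
4. **The cost of affine invariance** (Corollary 6.6). The optimal dimension-free exponents of deterministic affine-invariant methods are $7/4$ times those of methods that may use the norm.

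Section 2 defines the problem classes. Section 3 proves the error bound. Sections 4 and 5 state and analyse the algorithm. Section 6 proves the lower bounds, and Section 7 lists what remains open.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $\ell_q$ norm, and $\|u\|_W^2=\langle u,Wu\rangle$. The Euclidean projection onto $K$ is $P_K$. The symmetric part of the Jacobian is
$$S(x)=\tfrac12\big(\nabla F(x)+\nabla F(x)^\top\big).$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Metrics and smoothness

As in [1], $\mathfrak D_\mu$ consists of the symmetric matrices with eigenvalues in $[1/\mu,\mu]$. We let $\mathfrak D_\infty$ be the set of all symmetric positive definite matrices.

**Assumption 2.1.** The operator $F$ is $C^1$ near $K$. There are $W\in\mathfrak D_\mu$ and $m,H>0$ such that, for all $x,x'\in K$ and $u,v\in\mathbb R^n$,
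$$S(x)\succeq mW,\qquad |\langle(\nabla F(x)-\nabla F(x'))u,v\rangle|\le H\|x-x'\|_W\|u\|_W\|v\|_W. \tag{2.1}$$

By strong monotonicity and continuity, (MVI) has exactly one solution $x^*$.

### 2.2 The gap and the Kantorovich number

The scaled gap of [1], with scaling matrix $W^{-1}$ and parameter $1/m$, is
$$g_W(x)=\max_{y\in K}\Big\{\langle F(x),x-y\rangle+\varphi(x)-\varphi(y)-\frac m2\|y-x\|_W^2\Big\}.$$

**Definition 2.2.** The *Kantorovich number* of $x^0\in\operatorname{dom}\varphi$ is $Hm^{-3/2}\sqrt{2g_W(x^0)}$. For $h\ge1$, the class $\mathcal P(h,\mu)$ consists of the problems satisfying Assumption 2.1 whose starting point has Kantorovich number at most $h$. The subclass with $F=\nabla f$ is $\mathcal P^\nabla(h,\mu)$. The error of a point is
$$\operatorname{err}(x)=\frac Hm\|x-x^*\|_W.$$

Multiplying $W$ by a scalar, and adjusting $m$ and $H$ accordingly, changes neither quantity. They are also preserved by replacing $F,\varphi,K$ with
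$$\frac H{m^2}F\Big(\frac mH\,\cdot\Big),\qquad \frac{H^2}{m^3}\varphi\Big(\frac mH\,\cdot\Big),\qquad \frac HmK.$$
This replacement keeps $W$ and gives $m=H=1$. We use this normalization in Sections 3–5. Integrating (2.1) then gives
$$\|F(x)-F(z)-\nabla F(z)(x-z)\|_{M^{-1}}\le\tfrac12\|x-z\|_M^2\qquad(x,z\in K) \tag{2.2}$$
for $M=W$, and hence for every $M\succeq W$.

### 2.3 Methods

A method is given $K,\varphi,x^0,m,H,h,\mu$, but not $W$. A *call* at $x\in K$ returns $F(x)$ and $\nabla F(x)$. Other computations are not counted, and the output is a point of $K$. This model allows any rule for choosing metrics, steps, momentum, and line searches from the observed data.

To treat both classes together, put
$$a=\begin{cases}5/2&\text{for }\mathcal P\text{ (the general case)},\\ 7/2&\text{for }\mathcal P^\nabla\text{ (the gradient case)},\end{cases}\qquad \mathsf N(h,\mu)=\big(h\min\{\mu^3,h^{3/4}\}\big)^{1/a}.$$

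## 3. Error bounds in the Jacobian metric

The observable matrix $S(x)$ dominates $W$, so (2.2) holds with $M=S(x)$. The question is how far away the solution is in this metric. For $x\in\operatorname{dom}\varphi$, define
$$E(x)=\langle F(x),x-x^*\rangle+\varphi(x)-\varphi(x^*).$$

**Proposition 3.1 (Error bound).** *Let Assumption 2.1 hold with $m=H=1$, and put $u=x-x^*$.*

*(i) We have $\|u\|_W^2\le E(x)\le2g_W(x)$. Also, $E(x)\le\langle\xi,u\rangle$ for every $\xi\in F(x)+\partial\varphi(x)$.*

*(ii) For every $\tau\in(0,1]$,*
$$\|u\|_{S(x)}^2\le\frac{E(x)}\tau+\frac\tau2\|u\|_W^3. \tag{3.1}$$

**Proof.** Let $q(t)=\|u\|^2_{S(x-tu)}$. Taking $y=x$ in (MVI) gives
$$E(x)\ge\langle F(x)-F(x^*),u\rangle=\int_0^1q(t)\,dt\ge\|u\|_W^2.$$
Taking $y=x^*$ in the gap gives $g_W(x)\ge E(x)-\frac12\|u\|_W^2\ge\frac12E(x)$. The last claim in (i) is the subgradient inequality.

For (ii), we have $q\ge0$ and $q(t)\ge q(0)-t\|u\|_W^3$. Integration over $[0,\tau]$ gives $E(x)\ge\tau q(0)-\frac12\tau^2\|u\|_W^3$. ∎

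In the gradient case we will control $E$ only on average over several points. A harmonic mean of their metrics handles this.

**Corollary 3.2 (Metric update).** *Let $\omega_k>0$ sum to one. Suppose that*
$$\sum_k\omega_kE(x_k)\le\Delta,\qquad \|x_k-x^*\|_W^2\le\Delta\quad\text{for all }k. \tag{3.2}$$
*Define*
$$\bar x=\sum_k\omega_kx_k,\qquad \bar M=\Big(\sum_k\omega_kS(x_k)^{-1}\Big)^{-1}. \tag{3.3}$$
*Then $\bar M\succeq W$ and $\|\bar x-x^*\|_{\bar M}^2\le\frac32\max\{\Delta,\Delta^{5/4}\}$.*

**Proof.** The first claim follows from $S(x_k)^{-1}\preceq W^{-1}$. For the second,
$$\|\bar x-x^*\|_{\bar M}^2=\max_v\sum_k\omega_k\big(2\langle v,x_k-x^*\rangle-\|v\|^2_{S(x_k)^{-1}}\big)\le\sum_k\omega_k\|x_k-x^*\|^2_{S(x_k)}.$$
Apply (3.1) with $\tau=\min\{1,\Delta^{-1/4}\}$. ∎

We also record the classical local estimate. It shows that $\operatorname{err}(x)\le1$ is a region of quadratic convergence.

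**Lemma 3.3 (Newton step; cf. [3]).** *Let $x\in K$, and let $x^+$ solve*
$$0\in F(x)+\nabla F(x)(x^+-x)+\partial\varphi(x^+). \tag{3.4}$$
*Then $\|x^+-x^*\|_W\le\frac12\|x-x^*\|_W^2$.*

**Proof.** Put $u=x^+-x^*$. Monotonicity of $\partial\varphi$ gives
$$\|u\|_W^2\le\langle\nabla F(x)u,u\rangle\le\langle F(x^*)-F(x)-\nabla F(x)(x^*-x),u\rangle.$$
Now use (2.2). ∎

## 4. The variable-metric Newton algorithm

The method keeps a point $\bar x$, a metric $M\succeq W$, and a bound $D\ge\|\bar x-x^*\|_M$. Each stage halves $D$. A stage is run in affine coordinates in which $\bar x=0$ and $M=I$. Under a substitution $x=\bar x+Px'$, the operator becomes $P^\top F(\bar x+Px')$, and $E$ is unchanged.

The ingredients of a stage are known. The inner loop is a Newton proximal extragradient iteration [13]. In the general case, the outer loop is an anchored proximal iteration with a predictor; compare [15, 16, 20]. In the gradient case it is the scheme of Monteiro and Svaiter [9]. Prescribing the steps and summing the inner costs follows Kovalev and Gasnikov [10]. We include proofs because we need the particular output (3.2), with all calls in $K$.

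**Procedure $\mathrm{PROX}(v,\lambda,\hat x)$.** Set $z_0=P_K(\hat x)$. For $j=0,1,\dots$:

1. Make a call at $z_j$. Find $x$ and $\zeta\in\partial\varphi(x)$ such that, with $d=x-z_j$,
$$\lambda\big(F(z_j)+\nabla F(z_j)d+\|d\|d+\zeta\big)+x-v=0.$$
2. Make a call at $x$. Set $\xi=F(x)+\zeta$ and $e=\lambda\xi+x-v$.
3. If $\|e\|\le\frac15\|x-z_0\|$, return $(x,\xi)$. Otherwise set $z_{j+1}=P_K\big(z_j-e/(\lambda\|d\|)\big)$.

The subproblem is strongly monotone and has a unique solution. If $d=0$, then $e=0$ and the procedure returns.

**Procedure $\mathrm{STAGE}(D,T)$.** Set $B_k=k^a/D$, $b_k=B_k-B_{k-1}$, and $x_0=\xi_0=y_0=0$.

*General case.* For $k=1,\dots,T$, compute
$$v_k=\frac{B_{k-1}}{B_k}x_{k-1},\qquad \hat x_k=v_k-\frac{b_kB_{k-1}}{B_k}\xi_{k-1},\qquad (x_k,\xi_k)=\mathrm{PROX}(v_k,b_k,\hat x_k).$$
Return $x_T$ with weight one.

*Gradient case.* For $k=1,\dots,2T$, put $\lambda_k=b_k^2/B_k$ and compute
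$$v_k=\frac{B_{k-1}x_{k-1}+b_ky_{k-1}}{B_k},\qquad (x_k,\xi_k)=\mathrm{PROX}(v_k,\lambda_k,v_k),\qquad y_k=y_{k-1}-b_k\xi_k.$$
Return the points $x_k$, $T<k\le2T$, with weights $\omega_k=b_k/(B_{2T}-B_T)$.

**Algorithm 1 (Variable-metric Newton method).**

1. Set $\bar x=x^0$, $M=S(x^0)$, and $D=2h^{5/4}$.
2. While $D>1$:
   - run $\mathrm{STAGE}(D,T)$ from $\bar x$ in the metric $M$, with $T=\lceil(6D^{7/5})^{1/a}\rceil$;
   - replace $(\bar x,M)$ by the pair (3.3), and replace $D$ by $D/2$.
3. Continue from $\bar x$ with Newton steps (3.4).

Every metric used by Algorithm 1 is formed from Jacobians. The algorithm therefore commutes with invertible affine changes of variables.

## 5. Convergence analysis

In Lemma 5.1 and Proposition 5.2 we work in the coordinates of a stage. Thus $W\preceq I$, and (2.2) holds in the Euclidean norm.

**Lemma 5.1 (Inner loop).** *The procedure $\mathrm{PROX}(v,\lambda,\hat x)$ returns $\xi\in F(x)+\partial\varphi(x)$ with*
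$$\|\lambda\xi+x-v\|\le\tfrac15\|x-\hat x\|$$
*after at most $1+15\lambda\|x-\hat x\|$ iterations.*

**Proof.** Let $\bar z$ solve $0\in\lambda(F+\partial\varphi)(\bar z)+\bar z-v$, and put $r=\|z_0-\bar z\|$. At every iteration,
$$\langle e,x-\bar z\rangle\ge\|x-\bar z\|^2,\qquad\text{so}\qquad\|x-\bar z\|\le\|e\|.$$
At an iteration that does not return, put $s=e/(\lambda\|d\|)$. By (2.2), $\|s+d\|\le\frac12\|d\|$. Hence $\|e\|\le\frac32\lambda\|d\|^2$, and
$$\|z_{j+1}-\bar z\|^2\le\|z_j-\bar z\|^2-2\langle s,x-\bar z\rangle+\|s+d\|^2-\|d\|^2\le\|z_j-\bar z\|^2-\tfrac34\|d\|^2.$$

Suppose that none of the first $J=\max\{1,\lceil12\lambda r\rceil\}$ iterations returns. One of them has $\|d\|^2\le4r^2/(3J)$, and so $\|e\|\le r/6$. At that iteration $\|x-z_0\|\ge r-\|e\|\ge5r/6$. The test is met, which is a contradiction.

For the returned point, $r\le\frac65\|x-z_0\|$. Since $x\in K$, we also have $\|x-z_0\|\le\|x-\hat x\|$. Both claims follow. ∎

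**Proposition 5.2 (One stage).** *If $\|x^*\|\le D$, then $\mathrm{STAGE}(D,T)$ makes at most $CT$ calls. Its output satisfies (3.2) with $\Delta=D^3/T^a$.*

**Proof.** Let $e_k$ be the final residual $e$ of the $k$th use of PROX. Note that $b_k\le ak^{a-1}/D$.

*General case.* Put $p_k=B_k\xi_k$, $\delta_k=p_k-p_{k-1}$, and $\eta_k=B_ke_k/b_k$. The definitions give
$$B_kx_k-B_{k-1}x_{k-1}=b_k(\eta_k-p_k),\qquad x_k-\hat x_k=\frac{b_k}{B_k}(\eta_k-\delta_k).$$
By Lemma 5.1, $\|\eta_k\|\le\frac15\|\eta_k-\delta_k\|$, so $\|\eta_k\|\le\frac14\|\delta_k\|$. Direct expansion and monotonicity give
$$\langle\delta_k,B_kx_k-B_{k-1}x_{k-1}\rangle-b_k\big(\langle p_k,x_k\rangle-\langle p_{k-1},x_{k-1}\rangle\big)=B_kB_{k-1}\langle\xi_k-\xi_{k-1},x_k-x_{k-1}\rangle\ge0.$$
For $k=1$ the right side is zero because $B_0=0$. Therefore $V_k=\frac12\|p_k\|^2+\langle p_k,x_k\rangle$ satisfies
$$V_k-V_{k-1}\le\langle\delta_k,\eta_k\rangle-\tfrac12\|\delta_k\|^2\le-\tfrac14\|\delta_k\|^2.$$
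Summing from $V_0=0$ yields
$$\langle p_T,x_T-x^*\rangle+\tfrac14\sum_k\|\delta_k\|^2\le-\tfrac12\|p_T\|^2-\langle p_T,x^*\rangle\le\tfrac12D^2.$$
Proposition 3.1(i) now gives (3.2), and also $\sum_k\|\delta_k\|^2\le2D^2$. By Cauchy–Schwarz,
$$\sum_kb_k\|x_k-\hat x_k\|\le\frac CD\sum_k\sqrt k\,\|\delta_k\|\le CT.$$
Lemma 5.1 bounds the number of calls.

*Gradient case.* Put
$$\Phi_k=(f+\varphi)(x_k)-(f+\varphi)(x^*),\qquad \sigma_k=\langle\xi_k,x_k-x^*\rangle-\Phi_k\ge0,$$
and let $V_k=B_k\Phi_k+\frac12\|y_k-x^*\|^2$. Convexity gives $\Phi_k-\Phi_{k-1}\le\langle\xi_k,x_k-x_{k-1}\rangle$. Hence
$$\begin{aligned}V_k-V_{k-1}+b_k\sigma_k&\le B_k\langle\xi_k,x_k-v_k\rangle+\tfrac12b_k^2\|\xi_k\|^2\\&=\frac{B_k}{2\lambda_k}\big(\|e_k\|^2-\|x_k-v_k\|^2\big)\le-\frac{12}{25}\frac{B_k}{\lambda_k}\|x_k-v_k\|^2.\end{aligned}$$
Since $V_0\le D^2/2$, it follows that
$$\Phi_k\le\frac{D^2}{2B_k},\qquad\sum_kb_k\sigma_k\le\frac{D^2}2,\qquad\sum_k\frac{B_k}{\lambda_k}\|x_k-v_k\|^2\le2D^2.$$
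We have $E(x_k)\le\Phi_k+\sigma_k$ and $B_{2T}-B_T\ge B_T$. Strong convexity gives $\|x_k-x^*\|_W^2\le2\Phi_k$. These facts prove (3.2) with $\Delta=D^2/B_T$.

Finally, $\lambda_k^3/B_k\le Ck/D^2$. Cauchy–Schwarz gives $\sum_k\lambda_k\|x_k-v_k\|\le CT$, and Lemma 5.1 applies. ∎

**Theorem 5.3 (Upper bound).** *Let $h\ge1$ and $\varepsilon\in(0,1]$. In every dimension, Algorithm 1 finds a point with $\operatorname{err}(x)\le\varepsilon$ after at most*
$$Ch^{7/10}+\lceil\log_2\log_2(2/\varepsilon)\rceil$$
*calls on $\mathcal P(h,\infty)$. On $\mathcal P^\nabla(h,\infty)$ the first term is $Ch^{1/2}$. More generally, for each $\mu\in[1,\infty]$ and each of the two classes, a deterministic method attains this bound with first term $C\,\mathsf N(h,\mu)$.*

**Proof.** We show that $M\succeq W$ and $\|\bar x-x^*\|_M\le D$ before every stage. Proposition 3.1 gives $\|x^0-x^*\|_W^2\le E(x^0)\le h^2$. Corollary 3.2, applied to the single point $x^0$, proves the claim initially.

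If the claim holds and $D>1$, the choice of $T$ gives (3.2) with $\Delta\le D^{8/5}/6$. Then $\frac32\max\{\Delta,\Delta^{5/4}\}\le D^2/4$, so Corollary 3.2 proves the claim after the stage.

A stage costs at most $CD^{7/(5a)}$ calls. These costs form a geometric series with sum at most $Ch^{7/(4a)}$. When the loop ends, $\|\bar x-x^*\|_W\le1$. By Lemma 3.3, the error after $j$ further calls is at most $2^{1-2^j}$.

It remains to obtain the first term $C(\mu^3h)^{1/a}$ for finite $\mu$. Keep $M=\mu I$ fixed, so that $W\preceq M\preceq\mu^2W$. Start with $D=\mu h$, and use $T=\lceil(4\mu^2D)^{1/a}\rceil$. After a stage,
$$\|\bar x-x^*\|_M^2\le\mu^2\Delta\le D^2/4.$$
Summing the costs gives the claim. Choose the variant with the smaller bound. ∎

**Remark 5.4 (Unknown $h$).** Entry into the Newton region can be certified without $W$. Let $\xi\in F(x)+\partial\varphi(x)$, and suppose $r=\|x-x^*\|_{S(x)}\ge1$. Then (3.1) with $\tau=1/r$ gives $\|\xi\|_{S(x)^{-1}}\ge\frac12$. Thus $\|\xi\|_{S(x)^{-1}}<\frac12$ implies $\operatorname{err}(x)<1$. Conversely, after two Newton steps from $\operatorname{err}\le1$, (2.2) bounds this residual by $\frac12(\frac58)^2<\frac12$. One may therefore try $h=1,2,4,\dots$, stopping each trial at its call budget. This changes only the constant $C$.

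## 6. Lower bounds

**Theorem 6.1 (Lower bound).** *There are absolute constants $c,h_0>0$ with the following properties for all $h\ge h_0$ and $\mu\in[1,\infty]$.*

*(i) For each of $\mathcal P(h,\mu)$ and $\mathcal P^\nabla(h,\mu)$ there is a polytope $K\subset\mathbb R^n$ such that every randomized method making at most $c\,\mathsf N(h,\mu)$ calls has, on some variational inequality over $K$ in that class,*
$$\operatorname{err}(\text{output})\ge ch\quad\text{with probability at least }\tfrac12.$$
*The dimension is at most $\exp(Ch^{4/5})$ in the general case and polynomial in $h$ in the gradient case.*

*(ii) For deterministic methods on $\mathcal P^\nabla(h,\mu)$, the conclusion also holds with $K=\mathbb R^n$, $\varphi=0$, and $n\le C\,\mathsf N(h,\mu)$.*

*Both statements remain true if a call returns the germ of $F$, and of $f$ in the gradient case, at the query point.*

Since $\operatorname{err}(x^0)\le h$, such a method reduces the error by at most a constant factor.

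The hard operator is a chain of nodes joined by edges. Near zero it is a translate of the identity, so unexplored nodes look like unused coordinates. As the node values grow, the diagonal terms fade and the edges stiffen. We balance these effects so that a single multiscale metric works at every point.

### 6.1 The chain

Let $\rho\ge4$ and $T$ be powers of two with $T^a\ge\rho^{7/2}$. Put $N=T/\rho$ and $\Lambda=10^4$. Thus $N\ge1$, and $N\ge\rho^{2/5}$ in the general case. Let $K_0=[0,\rho]^T$. In the gradient case we also allow $K_0=\mathbb R^T$.

With $\bar s=\max\{1,|s|\}$, define
$$w(s)=\max\{\bar s^{-2},\ \rho^{-1/3}\bar s^{-2/3},\ \rho^{-1}\},\qquad\psi(s)=\int_0^sw(t)\,dt.$$
The function $w$ is $2$-Lipschitz, is nonincreasing in $|s|$, and equals $1$ on $[-1,1]$. Also, $\psi(\rho)\le5$.

For $u\in\mathbb R^T$ and $i<T$, write $u_i^\pm=u_i\pm u_{i+1}$. Define $F_0$ by
$$\langle F_0(x),u\rangle=\sum_{i=1}^T(\psi(x_i)-b_i)u_i+\sum_{i=1}^{T-1}\big[P(x_i^+,x_i^-)u_i^++Q(x_i^+,x_i^-)u_i^-\big], \tag{6.1}$$
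where $P,Q$ and the vector $b$ are specified next.

*Gradient case.* Let $(P,Q)=\nabla\phi$, where
$$\phi(y,z)=\frac{(r-1)_+^3}{\Lambda\rho^2},\qquad r=\sqrt{y^2+\Lambda^2T^2z^2}.$$
Then $F_0$ is a gradient. Put $\delta=1/(4\Lambda T)$.

*General case.* Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\alpha=\gamma=0$ for $y\le0$. For $y>0$, set
$$\alpha(y)=\int_0^y\chi\Big(1+\frac{\ln(2t)}L\Big)dt,\qquad\gamma(y)=N\rho^{-2/5}\int_0^y\chi(t-1)t^{-3/5}dt.$$
Choose $L=CN^2$ large enough that
$$y|\alpha''(y)|+y^2|\alpha'''(y)|\le\frac1{4\Lambda N^2}. \tag{6.2}$$
We have $0\le\alpha'\le1$, $\alpha''(y)=0$ for $y\ge\frac12$, and $\alpha(y)\ge y/2$ for $y\ge1$. Also, $\gamma=0$ on $[0,1]$ and $\gamma(y)\le\frac52N(y/\rho)^{2/5}$. With $\theta(z)=\sqrt{z^2+N^{-2}}$, let
$$P(y,z)=-\Lambda N^2\alpha'(y)z^2+\gamma(y)\theta(z),\qquad Q(y,z)=2\Lambda N^2\alpha(y)z.$$
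Put $\delta=e^{-L}/4$.

In both cases the $i$th edge term vanishes when $|x_i|,|x_{i+1}|<\delta$.

Let $\pi$ be the value of the operator (6.1) at $x=\rho\mathbf1$ when $b=0$. Since $Q(2\rho,0)=0$ and $0\le P(2\rho,0)\le3.5$, we have $0\le\pi_i\le12$. Set
$$b_i=\frac4T\sum_j\pi_j\quad(i\le T/4),\qquad b_i=0\quad(i>T/4).$$
Then $F_0(0)=-b$ and $\|b\|\le24\sqrt T$.

Cubic chains appear in the known-metric lower bound of [12], and saddle couplings of the type $yz^2$ appear in [21]. The fading node terms and the metric constructed below are what produce the larger exponents.

### 6.2 Monotonicity

Put $M_i=\max\{|x_i|,|x_{i+1}|\}$, and call the $i$th edge *active* if $M_i\ge2$. Define
$$\beta(s)=\frac N{2\rho}\quad\text{(gradient case)},\qquad\beta(s)=\frac N{2\rho}\Big(\frac\rho s\Big)^{3/5}\quad\text{(general case)},$$
and
$$\mathcal Q_x(u)=\frac12\sum_iw(x_i)u_i^2+\sum_{i\text{ active}}\Big[\frac\Lambda2N^2M_i(u_i^-)^2+\beta(M_i)|x_i^-|(u_i^+)^2\Big].$$

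**Lemma 6.2.** *For all $x\in K_0$ and $u\in\mathbb R^T$, we have $\langle\nabla F_0(x)u,u\rangle\ge\mathcal Q_x(u)$.*

**Proof.** The nodes contribute $\sum_iw(x_i)u_i^2$. Fix an edge and write $y=x_i^+$, $z=x_i^-$.

In the gradient case $\phi$ is convex. For $r\ge2$, the planar function $(\|\cdot\|-1)_+^3$ has Hessian eigenvalues $6(r-1)$ and $3(r-1)^2/r$ at radius $r$. Both are at least $3r/4$. Since $r\ge M_i$, an active edge contributes at least
$$\frac{3r}{4\Lambda\rho^2}\big((u_i^+)^2+\Lambda^2T^2(u_i^-)^2\big).$$
The bounds $r\ge M_i$ and $r\ge\Lambda T|z|$ give the claim.

In the general case $|z|\le y$. The cross terms containing $\alpha'$ cancel, so the edge contributes
$$\big(\gamma'\theta-\Lambda N^2\alpha''z^2\big)(u_i^+)^2+\gamma\theta'u_i^+u_i^-+2\Lambda N^2\alpha(u_i^-)^2.$$
The term with $\alpha''$ occurs only for $y\le\frac12$. There its coefficient has absolute value at most $\frac18$ by (6.2), and $w=1$ at both endpoints.

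The remaining cross term occurs only for $y\ge1$. There $|\theta'|\le1$ and Young's inequality give
$$|\gamma\theta'u_i^+u_i^-|\le\Lambda N^2\alpha(u_i^-)^2+\frac{25}{8\Lambda}\rho^{-4/5}y^{-1/5}(u_i^+)^2.$$
Each endpoint value $s$ satisfies $\bar s\le\min\{y,\rho\}$. Hence $w(s)\ge\rho^{-1/3}\bar s^{-2/3}\ge\rho^{-4/5}y^{-1/5}$.

In either range of $y$, the negative multiple of $(u_i^+)^2$ is absorbed by $\frac14(w(x_i)u_i^2+w(x_{i+1})u_{i+1}^2)$. Each node meets at most two edges, so half of the node contribution remains. On an active edge, $M_i\le y\le2M_i$. Thus $\alpha(y)\ge M_i/2$ and $\gamma'(y)\theta(z)\ge\beta(M_i)|z|$. ∎

### 6.3 The hidden metric

**Lemma 6.3.** *There is a symmetric positive definite matrix $W_0$, independent of $x$, such that $\|u\|_{W_0}^2\le\mathcal Q_x(u)$ for all $x,u$, and*
$$\|u\|\le C\sqrt\rho\,\|u\|_{W_0},\qquad\|u^-\|\le C\|u\|_{W_0},\qquad\|u\|_3\le C\Big(1+\frac\rho{\sqrt N}\Big)^{1/3}\|u\|_{W_0}.$$
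*In the general case, also $\|u\|_\infty\le C\|u\|_{W_0}$.*

**Proof.** Since $w\ge1/\rho$, we have $\|u\|^2\le2\rho\,\mathcal Q_x(u)$. Both endpoints of an inactive edge have $w\ge\frac14$, so $\|u^-\|^2\le C\mathcal Q_x(u)$.

*Step 1: a Poincaré inequality uniform in $x$.* Let $I$ be an interval of $\ell$ nodes, and let $\bar u_I$ be the mean of $u$ on $I$. Let $\mathcal Q^I$ be the part of $\mathcal Q_x(u)$ coming from nodes and edges inside $I$. We claim that, for every $s\ge2$,
$$\sum_{i\in I}(u_i-\bar u_I)^2\le2\Big[\frac1{w(2s)}+\frac{\ell^2}{N^2s}+\frac\ell{s\beta(s)}\Big]\mathcal Q^I. \tag{6.3}$$

On any path in $I$ whose edges all have $M_j\ge s$, Cauchy–Schwarz bounds the squared oscillation of $u$ by $\ell\mathcal Q^I/(N^2s)$. This proves (6.3) if $|x_i|\ge s$ throughout $I$.

Otherwise we bound the larger sum $\sum_{i\in I}u_i^2$. Nodes with $|x_i|\le2s$ contribute at most $2\mathcal Q^I/w(2s)$. From a node $i$ with $|x_i|>2s$, follow the path to a nearest node $k\in I$ with $|x_k|<s$. Every edge on this path has $M_j\ge s$.

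The function $B(t)=t\beta(t)$, with $B(0)=0$, is increasing, while $\beta$ is nonincreasing. Consequently,
$$\beta(M_j)|x_j^-|\ge\big|B(|x_j|)-B(|x_{j+1}|)\big|.$$
These weights sum along the path to at least $B(2s)-B(s)\ge B(s)/4$. Some edge $j$ of the path therefore has $(u_j^+)^2\le4\mathcal Q^I/B(s)$. Comparing $u_i$ with $u_j^+/2$ gives
$$u_i^2\le2\Big(\frac\ell{N^2s}+\frac1{B(s)}\Big)\mathcal Q^I.$$
Summation over these nodes proves (6.3).

*Step 2: the choice of $s$.* Take $s=\max\{2,\rho(\ell/T)^{3/5}\}\le\rho$. Since $\beta(s)\ge N/(2\rho)$, the three terms in the bracket in (6.3) are at most
$$C\big(1+\rho(\ell/T)^{2/5}\big),\qquad\rho(\ell/T)^{7/5},\qquad2\rho(\ell/T)^{2/5}.$$
The bracket is thus at most $C(1+\rho(\ell/T)^{2/5})$.

In the general case the bracket can also be bounded by $C\ell^{5/6}$. If $\ell\le N^{8/3}$, take $s=2\ell^{5/12}$ and use $w(2s)\ge(2s)^{-2}$ and $s\beta(s)\ge\frac12s^{2/5}$. If $\ell>N^{8/3}$, the previous bound suffices, because
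$$\rho(\ell/T)^{2/5}\le N^{11/10}\ell^{2/5}\le\ell^{13/16}\le\ell^{5/6}.$$

*Step 3: the metric.* We use the standard Haar decomposition. Write $T=2^J$. Let $A_j$ average over consecutive blocks of length $2^j$, and set $A_{J+1}=0$. The orthogonal projections $\Pi_j=A_j-A_{j+1}$, $0\le j\le J$, sum to the identity.

For $j<J$, sum (6.3) over the blocks of length $2^{j+1}$. For $j=J$, use $\|u\|^2\le2\rho\,\mathcal Q_x(u)$. We obtain
$$\|\Pi_ju\|^2\le e_j\mathcal Q_x(u),\qquad 0<e_j\le C\big(1+\rho(2^j/T)^{2/5}\big),$$
with $e_j$ independent of $x$. In the general case we may also require $e_j\le C2^{5j/6}$.

For $q\in\{3,\infty\}$, put $c_j=2^{-j(1/2-1/q)}$. Since $\Pi_ju$ is constant on blocks of length $2^j$, we have $\|\Pi_ju\|_q\le c_j\|\Pi_ju\|$. Define
$$\Sigma_q=\sum_jc_j\sqrt{e_j},\qquad V_q(u)=\frac1{\Sigma_q}\sum_j\frac{c_j}{\sqrt{e_j}}\|\Pi_ju\|^2.$$
Then $V_q\le\mathcal Q_x$, and Cauchy–Schwarz gives $\|u\|_q^2\le\Sigma_q^2V_q(u)$. Summing geometric series, with $\frac15>\frac16$, yields
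$$\Sigma_3\le C(1+\rho^{1/2}T^{-1/6})\le C(1+\rho/\sqrt N)^{1/3}.$$
In the general case, $\Sigma_\infty\le C\sum_j2^{-j/12}\le C$. The lemma follows with
$$\|u\|_{W_0}^2=c\big(\rho^{-1}\|u\|^2+\|u^-\|^2+V_3(u)+V_\infty(u)\big)$$
and $c$ small enough. ∎

**Lemma 6.4 (Smoothness).** *On $K_0$, the operator $F_0$ satisfies (2.1) in the metric $W_0$, with $m=1$ and $H=CT^{a-1/2}/\rho^2$.*

**Proof.** Strong monotonicity follows from Lemmas 6.2 and 6.3. For the second inequality, put $d=x-x'$ and $R=\|d\|_{W_0}\|u\|_{W_0}\|v\|_{W_0}$. The node terms contribute at most
$$2\|d\|_3\|u\|_3\|v\|_3\le C(1+\rho/\sqrt N)R.$$
This is within the claimed bound in both cases.

In the gradient case, $(\|\cdot\|-1)_+^3$ has a Lipschitz Hessian with an absolute constant. The edges contribute at most
$$\frac C{\rho^2}\prod_{p\in(d,u,v)}\big(\|p\|+T\|p^-\|\big)\le\frac{CT^3}{\rho^2}R.$$

In the general case, use $|z|\le y\le2\rho$, (6.2), $|\theta'|\le1$, $|\theta''|\le N$, and $|\gamma'|+y|\gamma''|\le CN\rho^{-2/5}$. They give
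$$|P_{yy}|+|P_{yz}|+|Q_{yy}|\le CN\rho^{-2/5},\qquad|P_{zz}|+|Q_{yz}|\le CN^2,\qquad Q_{zz}=0.$$
Integrate along the segment from $x'$ to $x$. By the $\ell_3$ bound, the first group contributes at most
$$CN\rho^{-2/5}(1+\rho/\sqrt N)R\le CN^2R,$$
where we used $\rho\le N^{5/2}$. Each term in the second group contains two of the difference vectors $d^-,u^-,v^-$. Bound those two in $\ell_2$ and the remaining factor in $\ell_\infty$. This again gives $CN^2R=CT^2\rho^{-2}R$. ∎

### 6.4 Location of the solution

**Lemma 6.5.** *The solution $x^\circ$ of the variational inequality for $F_0$ on $K_0$ satisfies $x_i^\circ\ge\rho/2$ for every $i$.*

**Proof.** Suppose that $\|x^\circ-\rho\mathbf1\|_\infty>\rho/2$. Choose $\tilde x$ on the segment between these points so that $u=\rho\mathbf1-\tilde x$ has $\|u\|_\infty=\rho/2$. Monotonicity and the variational inequality give $\langle F_0(\tilde x),u\rangle\ge0$.

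Write $\max_iu_i-\min_iu_i=t\rho$. The nonnegative vectors $\pi$ and $b$ have the same sum, which is at most $12T$. Hence
$$\langle F_0(\rho\mathbf1),u\rangle=\langle\pi-b,u\rangle\le12T\rho t.$$
Between $\tilde x$ and $\rho\mathbf1$, all coordinates are at least $\rho/2\ge2$. Lemma 6.2 therefore gives
$$12T\rho t\ge\frac1{2\rho}\|u\|^2+\frac\Lambda4N^2\rho\|u^-\|^2.$$
Now $\|u\|^2\ge T\rho^2(\frac12-t)_+^2$ and $\|u^-\|^2\ge t^2\rho^2/T$. Thus
$$12t\ge\tfrac12\big(\tfrac12-t\big)_+^2+2500t^2.$$
The last term forces $t\le0.0048$. The left side is then below $0.06$ and the right side is above $0.12$, a contradiction. ∎

### 6.5 Hiding the chain

The last step is the usual argument that a call reveals one link of a chain [22, 23].

**Proof of Theorem 6.1.** Let $U\in\mathbb R^{n\times T}$ have orthonormal columns $q_1,\dots,q_T$. Set
$$F(x)=(I-UU^\top)x+UF_0(U^\top x),\qquad W=I-UU^\top+UW_0U^\top,\qquad x^0=0. \tag{6.4}$$
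For (i), the columns are distinct coordinate vectors and
$$K=\Big\{x\in[0,\rho]^n:\ \sum_ix_i\le\rho T\Big\}.$$
For (ii), take $K=\mathbb R^n$ and $K_0=\mathbb R^T$. In both settings $UK_0\subseteq K$ and $U^\top K\subseteq K_0$. The solution is therefore $x^*=Ux^\circ$.

*Parameters.* Lemma 6.3 and $\mathcal Q_0(u)=\frac12\|u\|^2$ give $(c_1/\rho)I\preceq W\preceq I$ for an absolute constant $c_1\in(0,1]$. We will have $\rho\le4\mu^2$. If $\mu<\infty$, lower every eigenvalue of $W$ that exceeds $c_1\mu^2/\rho$ to that value. The new matrix lies between $(c_1/4)W$ and $W$. Call it $W$ again. A scalar multiple of it, with a factor independent of $U$, belongs to $\mathfrak D_\mu$.

By Lemma 6.4, (2.1) holds with $m=1$ and $H=C_1T^{a-1/2}/\rho^2$ for an absolute constant $C_1$. Moreover,
$$\sqrt{2g_W(0)}\le\|F(0)\|_{W^{-1}}\le C\sqrt{\rho T}.$$
The Kantorovich number is thus at most $C_2T^a\rho^{-3/2}$, with $C_2$ absolute.

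Put $\bar h=h/C_2$. Let $\rho$ be the largest power of two not exceeding $\min\{4\mu^2,\sqrt{\bar h}/4\}$. Let $T$ be the largest power of two with $T^a\le\bar h\rho^{3/2}$. For $h\ge h_0$ we have $\rho\ge4$ and
$$T^a\ge\bar h\rho^{3/2}/16\ge\rho^{7/2}.$$
The problem belongs to the required class, and $c\,\mathsf N(h,\mu)\le T\le C\,\mathsf N(h,\mu)$.

By Lemma 6.5, every $x$ with $|\langle q_j,x\rangle|<\delta$ for all $j>T/2$ satisfies
$$\operatorname{err}(x)\ge cH\sqrt{\rho T}\ge ch. \tag{6.5}$$
It remains to show that the output after $T/4$ calls has this property.

*The chain property.* Let $F^{(k)}$ be given by the formula for $F$ in (6.4), with all columns after the $k$th replaced by zero. Suppose that $k>T/4$ and
$$|\langle q_j,x\rangle|<\delta\qquad\text{for all }j\ge k. \tag{6.6}$$
Then all edges with index at least $k$ vanish near $U^\top x$. At the nodes $j>k$, the function $\psi$ is locally the identity and $b_j=0$. Hence $F=F^{(k)}$ near $x$. In the gradient case, the potentials normalized to vanish at zero also agree near $x$.

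Answer the $t$th call using $F^{(T/4+t)}$. Denote the queries by $x_1,\dots,x_{T/4}$ and the output by $x_{T/4+1}$. Each $x_t$ depends only on the method's random seed and on the columns with index less than $T/4+t$. If every $x_t$ satisfies (6.6) with $k=T/4+t$, this run coincides with the run on $F$, and (6.5) applies to its output.

*Part (i).* Choose the columns uniformly at random among the coordinate vectors, without repetition. A point of $K$ has at most $\rho T/\delta$ coordinates of size at least $\delta$. Given the seed and the columns on which $x_t$ depends, each later column is uniform among at least $n-T$ choices. A union bound shows that some required inequality (6.6) fails with probability at most
$$\frac{\rho T^3}{\delta(n-T)}.$$
This is at most $\frac12$ for $n=T+\lceil2\rho T^3/\delta\rceil$. Averaging gives a fixed $U$ for which (6.5) holds with probability at least $\frac12$. The dimension bounds follow from the values of $\delta$ and from $N^2\le Ch^{4/5}$.

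*Part (ii).* Take $n=2T$, and choose any first $T/4$ orthonormal columns. Once $x_t$ is known, choose $q_{T/4+t}$ orthogonal to the earlier columns and to $x_1,\dots,x_t$. At the end, choose the remaining columns orthogonal to the earlier ones, to all queries, and to the output. Every required inner product in (6.6) is then zero. ∎

Call a deterministic method *affine invariant* if its queries and output transform with the problem under every invertible affine change of variables.

**Corollary 6.6 (Affine invariance).** *Let $h\ge h_0$, with $h_0$ large enough. Among deterministic affine-invariant methods, the optimal dimension-free number of calls for reaching $\operatorname{err}(x)\le1$ is $\Theta(h^{7/10})$ on $\mathcal P(h,1)$ and $\Theta(h^{1/2})$ on $\mathcal P^\nabla(h,1)$. Without the invariance requirement it is $\Theta(h^{2/5})$ and $\Theta(h^{2/7})$.*

**Proof.** The change of variables $x\mapsto W^{1/2}x$ turns a problem with $\mu=\infty$ into one with $\mu=1$. It preserves the Kantorovich number and the error. An affine-invariant method therefore has the same worst case on both classes. Apply Theorems 5.3 and 6.1 with $\mu=\infty$ and with $\mu=1$. ∎

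**Remark 6.7 (Gap methods and equilibrium problems).** Theorem 6.1 applies to the method of [1] with any scaling rule based on observed operator values and Jacobians, provided line-search evaluations are counted. It also applies to equilibrium problems through $G(x,y)=\langle F(x),y-x\rangle$, even if a call returns the whole function $G(x,\cdot)$. Theorem 5.3 covers every equilibrium problem with convex differentiable sections whose operator $\nabla_2G(x,x)$ satisfies Assumption 2.1.

## 7. Conclusion

We determined the dimension-free number of second-order calls needed to reach quadratic convergence for strongly monotone mixed variational inequalities with Lipschitz Jacobian in an unknown metric. There are two regimes. For $\mu\le h^{1/4}$, no rule for varying the metric improves the worst-case order attained with a fixed Euclidean metric. For larger $\mu$, the Jacobian metric removes all further dependence on $\mu$. The complexity is then $\Theta(h^{7/10})$, and $\Theta(h^{1/2})$ for gradient operators.

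Three questions remain. First, the non-gradient lower bound uses a constraint and a very large dimension. We do not know whether $7/10$ is optimal for unconstrained equations, or in dimension polynomial in $h$. Second, the hidden metric in our examples is not diagonal, and a promise that it is diagonal might lower the exponents. Third, we counted calls and solved the Newton subproblems exactly. The arithmetic cost of attaining these bounds, and the practical value of the update (3.3), remain to be studied.
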